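# How Stable Can Online Conformal Inference Be? A Sharp Cube Law and the Exact Stability–Efficiency Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal methods keep their coverage by moving a threshold, and this makes their intervals fluctuate. Du, Luo and Aickelin measure the fluctuation by the mean absolute successive difference (MASD) and reduce it with a dual-feedback update. We determine how far it can be reduced. Suppose that the number of misses in the first $t$ rounds must stay within $K$ of $\alpha t$ for all $t$. Suppose also that the scores are bounded and i.i.d., with a density that is Lipschitz near the target quantile and equals $f>0$ there. As $K\to\infty$, the smallest long-run MASD of the threshold is
$$(\kappa+o(1))\,\frac{\alpha^2(1-\alpha)^2}{fK^3},$$
where $\kappa\approx16.53$ is given by an explicit integral. Online gradient descent has MASD of order $1/K$. In the same setting we find the whole asymptotic frontier between MASD and excess pinball loss. A hysteresis rule attains it without knowing the distribution, and respects the coverage budget on every bounded sequence. Finally, among power-law coverage rates, finite expected total variation of the threshold is possible exactly for those slower than $T^{-2/3}$.

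## 1 Introduction

Online conformal inference supplies prediction intervals whose long-run coverage is correct on any data stream [2, 3, 4]. The usual mechanism raises a threshold after each miss and lowers it otherwise. The interval therefore changes in every round, even when the data distribution does not.

Du, Luo and Aickelin [1] treat this as a criterion in its own right. They evaluate methods by validity (coverage), efficiency (width and Winkler score) and stability (MASD). Their method, Dynamic Dual-feedback Conformal Inference (DDCI), damps the update with an empirical quantile of recent scores. It is smoother in experiments, but its coverage bound contains a bias that does not vanish. This leaves open how much stability is compatible with an unbiased coverage guarantee, and what that stability costs in efficiency.

We answer both questions asymptotically, for scalar thresholds and regular i.i.d. scores (Assumptions 4.1 and 4.2). The intuition is as follows. At the ideal threshold, the cumulative coverage error is a random walk, which takes about $K^2$ rounds to exhaust a budget $K$. An offset of order $1/K$ pushes it back on the same time scale. One adjustment of size $1/K$ every $K^2$ rounds should thus be both necessary and sufficient. Our contributions are:

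- **A sharp lower bound.** Every method with budget $K$ has long-run MASD at least $(\kappa-o(1))\alpha^2(1-\alpha)^2/(fK^3)$, even if it is randomised and knows the distribution. We also bound every weighted sum of MASD and excess loss (Theorem 4.4).
- **A matching method.** Hysteretic Conformal Inference (HCI) attains these bounds, including the constants. On arbitrary bounded sequences it keeps the budget, and it keeps the dynamic regret bound of gradient descent up to logarithmic factors (Theorem 4.5).
- **A phase transition.** With budget $At^\beta$, finite expected total variation is possible if and only if $\beta>1/3$. For $\beta\le1/3$ we give the exact growth (Theorem 4.8).
- **A limit for dual feedback.** With a constant learning rate, its default parameters and miscoverage $10\%$, DDCI can save at most $2/9$ of the MASD of gradient descent with the same rate (Proposition 5.1).

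## 2 Related Work

### 2.1 Online Conformal Inference

Adaptive conformal inference [2], quantile tracking and PID control [3], and decaying step sizes [4] all give deterministic bounds on the cumulative coverage error. Later updates add the size of the error [5], an estimated distribution function [6], or a window quantile [1].

Three recent papers study what such guarantees cost on i.i.d. data. Gui, Barber and Ma [7] and Liang, Ren and Chen [8] find the optimal rates for training-conditional coverage, with a transition at coverage error $T^{-1/2}$. Liu [9] finds the optimal orders of excess set size under a one-sided quota. These results concern the distance of the threshold from its ideal value, whereas ours concern its movement. The method of [8] is the closest to HCI: it corrects an empirical quantile by a barrier function of the cumulative error. Section 5 compares the two.

### 2.2 Control of Brownian Motion

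Our constants come from the problem of confining a Brownian motion to an interval by a drift of small total variation and energy. With energy alone, Lifshits and Setterqvist [10] obtained the value $\pi^2/4$ for Markov controls, and this is one end of our frontier. A related inverse-square law is classical in queueing [11].

Costly changes of drift have been studied for two drift values [12], and with proportional costs and discounting [13]. We use the smooth-fit and verification method of singular control [14], and our update is a play operator from the theory of hysteresis [15]. We are not aware of an earlier solution of the constrained ergodic problem considered here.

## 3 Problem Setup

**Online Conformal Inference.** Fix $\alpha\in(0,1)$ and put $\sigma^2=\alpha(1-\alpha)$. In round $t$, a method chooses a real threshold $q_t$ from past scores and independent randomness, and then observes the score $s_t$. We write $\mathcal F_{t-1}$ for the information available when $q_t$ is chosen, and
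$$\mathrm{err}_t=\mathbf 1\{s_t>q_t\},\qquad D_t=\sum_{i\le t}(\mathrm{err}_i-\alpha),\qquad D_0=0 .$$
A method has *budget* $K$ if $|D_t|\le K$ for all $t$. Its coverage error at time $T$ is then at most $K/T$. For scores and $q_1$ in $[0,B]$, online gradient descent (OGD), $q_{t+1}=q_t+\eta(\mathrm{err}_t-\alpha)$, has budget $1+B/\eta$ [4].

**Stability and Efficiency.** The pinball loss is $\ell_t(q)=(s_t-q)(\mathbf 1\{s_t>q\}-\alpha)$. For i.i.d. scores with distribution function $F$ and $F(q^\circ)=1-\alpha$, the excess loss is
$$\mathrm{ex}(q)=\mathbb E\ell_t(q)-\mathbb E\ell_t(q^\circ)=\int_{q^\circ}^q\big(F(y)-1+\alpha\big)\,dy .$$
With $f=F'(q^\circ)$, we normalise the MASD and the average excess loss as
$$\mathsf M_T=\frac{fK^3}{\sigma^4}\cdot\frac1T\sum_{t=1}^T\mathbb E|q_{t+1}-q_t|,\qquad \mathsf E_T=\frac{2fK^2}{\sigma^4}\cdot\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{ex}(q_t).$$
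For absolute residual scores and $q_t\ge0$, the interval has width $2q_t$ and Winkler score $2s_t+(2/\alpha)\ell_t(q_t)$. So $\mathsf M_T$ and $\mathsf E_T$ are rescalings of the width MASD and the excess Winkler score.

## 4 Methodology

### 4.1 Hysteretic Conformal Inference

**The band.** Let $x=D/K$, and let $v$ be the offset $q-q^\circ$ in units of $\sigma^2/(fK)$. Heuristically, $x$ is a Brownian motion with drift $-v$, and we pay for $|dv|+\rho v^2dt$, where $\rho\ge0$ is the weight on efficiency. The proofs do not use this approximation, but it suggests the following objects. Put
$$S(h)=\frac{\sinh^2h-h^2}{h},\qquad L(h)=\coth h-\frac1h,\qquad N(h)=\log\frac{\sinh h}{h}+hL(h).$$
For $\lambda>0$, let $\mu(v)=\lambda+\rho v^2$, and define $h=h(v)$ and $R$ by
$$S(h)=\frac{2v^3}{\mu(v)},\qquad R(\lambda,\rho)=\frac\pi2\sqrt{\frac\rho\lambda}+\int_0^\infty\frac{N(h(v))}{2v^2}\,dv. \tag{1}$$
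Let $\lambda(\rho)$ solve $R(\lambda,\rho)=1$. For this value of $\lambda$, define a centre $z(v)$ and two edges by
$$z(0)=0,\qquad z'=\frac\rho\mu+\frac{L(h)\,(vh'+h)}{2v^2},\qquad a=z-\frac h{2v},\qquad b=z+\frac h{2v}. \tag{2}$$
Values at zero are defined by continuity. Set $v_-=b^{-1}$ and $v_+=a^{-1}$ on $(-1,1)$, and $v_\pm(x)=\operatorname{sign}(x)\cdot\infty$ for $|x|\ge1$. The principle is to leave $v$ unchanged while $a(v)\le x\le b(v)$.

**The method.** Given $\rho$ and $K$, put
$$\delta=\frac1{\log K},\qquad U=\log^3K,\qquad k=\frac K{1+3\delta},\qquad n=\lceil K^{12/5}\rceil .$$
We take $K\ge K_0(\alpha)$, so that $\delta\le1/3$, $\delta k\ge2$, $\log^4K<k$ and $1/k<\min(\alpha,1-\alpha)$.

1. *Anchor.* Divide time into blocks of $n$ rounds. At the start of a block, let $\hat F$ be the empirical distribution function of the last $n$ scores, and set
$$\hat q=\hat F^{-1}(1-\alpha),\qquad \hat g=\min\Big\{B\log K,\ \tfrac k2\big[\hat F^{-1}(1-\alpha+\tfrac1k)-\hat F^{-1}(1-\alpha-\tfrac1k)\big]\Big\}.$$
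Keep both fixed during the block. If fewer than $n$ scores are available, use $\hat q=\hat g=0$.
2. *Hysteresis.* Let $x_t=D_{t-1}/k$. Project $v_{t-1}$ (initially $0$) onto the interval with endpoints $v_-(x_t)$ and $v_+(x_t)$, each clipped to $[-U,U]$. Call the result $v_t$.
3. *Threshold.* Output
$$q_t=\hat q+\frac{\sigma^2\hat g}{k}\,v_t+r(x_t),\qquad r(x)=\frac{2B}\delta\operatorname{sign}(x)\,(|x|-1-\delta)_+ . \tag{3}$$

The window quantile as an anchor comes from [1], and adding a function of the cumulative error to a forecast quantile comes from [3, 8]. The new ingredient is the band. The ramp $r$ enforces the budget and is almost never active on i.i.d. data.

### 4.2 Theoretical Analysis

All proofs are in Appendix A.

**Assumption 4.1.** *The scores lie in $[0,B]$.*

**Assumption 4.2.** *The scores are i.i.d. with $F(q^\circ)=1-\alpha$. In a neighbourhood of $q^\circ$, $F$ has a Lipschitz derivative, and $f=F'(q^\circ)>0$.*

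**Proposition 4.3.** *For each $\rho\ge0$, the number $\lambda(\rho)$ exists and is unique. The edges $a<b$ are smooth bijections from $\mathbb R$ to $(-1,1)$ with positive derivatives. Moreover,*
$$\kappa:=\lambda(0)=\frac14\left(\int_0^\infty\Big(2\coth h-\frac1h-\frac h{\sinh^2h}\Big)\Big(\frac h{\sinh^2h-h^2}\Big)^{1/3}dh\right)^{3}.$$

Numerical quadrature gives $\kappa\approx16.53$.

#### 4.2.1 Lower Bound

**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, fix $\rho\ge0$ and $\varepsilon>0$. There are constants $K_*$ and $C$, depending only on $\alpha,F,\rho,\varepsilon$, with the following property. If $K\ge K_*$ and a method satisfies $|D_t|\le K$ almost surely for all $t\le T$, then*
$$\mathsf M_T+\rho\,\mathsf E_T\ \ge\ \lambda(\rho)-\varepsilon-CK^2/T .$$

The method may know $F$ and $T$, and it needs to respect the budget only under $F$. The case $\rho=0$ is the cube law.

#### 4.2.2 Coverage, Regret and Attainability

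**Theorem 4.5.** *Run HCI with weight $\rho\ge0$ and $K\ge K_0(\alpha)$.*

*(i) Under Assumption 4.1 alone, $|D_t|\le K$ for all $t$. For every $T$ and all $u_1,\dots,u_T\in[0,B]$,*
$$\sum_{t=1}^T|q_{t+1}-q_t|\le CBT\,\frac{\log^4K}K,$$
$$\sum_{t=1}^T\big(\ell_t(q_t)-\ell_t(u_t)\big)\le K\Big(B+\sum_{t<T}|u_{t+1}-u_t|\Big)+CBT\,\frac{\log^4K}K,$$
*where $C$ is an absolute constant.*

*(ii) If Assumption 4.2 also holds, then as $K\to\infty$,*
$$\limsup_{T\to\infty}\,(\mathsf M_T+\rho\,\mathsf E_T)\le\lambda(\rho)+O(1/\log K).$$

Up to the factor $\log^4K$, part (i) gives the usual guarantees of OGD with $\eta\asymp B/K$. It has neither the coverage bias of [1, Theorem 4.6] nor the additive constant in the average regret bound of [1, Theorem 4.4].

**Corollary 4.6.** *Under Assumptions 4.1 and 4.2, let $\rho>0$. As $T\to\infty$ and then $K\to\infty$, the pair $(\mathsf M_T,\mathsf E_T)$ of HCI converges to*
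$$\big(\lambda(\rho)-\rho\lambda'(\rho),\ \lambda'(\rho)\big).$$
*As $\rho\to\infty$, the second coordinate tends to $\pi^2/4$. As $\rho\downarrow0$, the pair tends to $(\kappa,e_0)$, where $e_0=\frac32\int_0^\infty h^2/\sinh^2h\,dv$ and $h=h(v)$ is computed at $(\lambda,\rho)=(\kappa,0)$.*

**Remark 4.7.** By Theorem 4.4, no method with budget $K$ asymptotically improves one coordinate of these pairs without worsening the other. Numerically $e_0\approx4.69$, while $\pi^2/4\approx2.47$. The excess loss therefore varies by less than a factor of two along the whole frontier.

#### 4.2.3 Growing Budgets

Decaying step sizes give guarantees of the form $|D_t|\le At^\beta$, that is, coverage error $AT^{\beta-1}$ [4]. Let $\mathrm{TV}_T=\sum_{t\le T}\mathbb E|q_{t+1}-q_t|$.

**Theorem 4.8.** *Fix $A\ge1$ and $\beta>0$, and evaluate $\mathrm{TV}_T$ under Assumptions 4.1 and 4.2.*

*(i) If $\beta\le1/3$, every method with $|D_t|\le At^\beta$ almost surely for all $t$ satisfies, as $T\to\infty$,*
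$$\mathrm{TV}_T\ge(\kappa-o(1))\,\frac{\sigma^4}{fA^3}\sum_{t\le T}t^{-3\beta}.$$

*(ii) There is a method, independent of $F$, with $|D_t|\le At^\beta$ for all $t$ on every sequence in $[0,B]$. If $\beta\le1/3$, it attains the bound in (i) with $\kappa+o(1)$. If $\beta>1/3$, it has $\sup_T\mathrm{TV}_T<\infty$.*

Thus finite expected total variation is compatible with coverage error $O(T^{-\gamma})$ exactly when $\gamma<2/3$. By comparison, OGD with $\eta_t\asymp t^{-\beta}$ and $\beta<1$ has total variation of order $T^{1-\beta}$.

## 5 Comparison with Existing Methods

OGD moves up by $\eta(1-\alpha)$ or down by $\eta\alpha$, and its miss frequency tends to $\alpha$. Its long-run MASD is therefore $2\alpha(1-\alpha)\eta$, which is of order $B/K$. BarrierCP [8], with its budget held at $K$, shifts the quantile level by a multiple $c_\eta\ge1$ of $D/(K^2-D^2)$. That level changes by at least $\min(\alpha,1-\alpha)/K^2$ in every round.

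The version of DDCI analysed in [1], with $\tanh$ feedback and a constant learning rate, is
$$q_{t+1}=q_t+\eta\Big[\mathrm{err}_t-\alpha+\min\Big(\frac{|e_t|}{2B},1\Big)\tanh(ce_t)-\omega\Big(1-\frac{|e_t^*|}{2B}\Big)\tanh(ce_t^*)\Big].$$
Here $e_t=s_t-q_t$ and $e_t^*=s_t-q_t^*$, where $q_t^*\in[0,B]$ is the window quantile. The weight $\omega$ is called $\epsilon$ in [1].

**Proposition 5.1.** *Let $c\ge0$ and $0\le\omega<1-\alpha$. On every sequence in $[0,B]$, DDCI satisfies*
$$\frac1T\sum_{t\le T}|q_{t+1}-q_t|\ \ge\ 2\eta(1-\alpha-\omega)\cdot\frac1T\sum_{t\le T}\mathrm{err}_t-O(1/T).$$

At nominal miscoverage, the saving over OGD is thus at most the fraction $\omega/(1-\alpha)$. For the defaults $\omega=0.2$ and $\alpha=0.1$ this is $2/9$. The coverage bound of [1] allows a cumulative error of at least $K=2B/\eta$ even before its bias term. In terms of this $K$, DDCI has MASD of order $1/K$, against the optimum $K^{-3}$. The proposition does not cover the range-scaled learning rates used in the experiments of [1].

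## 6 Conclusion

On regular i.i.d. scores, a hard coverage budget $K$ forces movement of order $K^{-3}$ per round and no more. Hysteresis achieves the exact constant and the entire trade-off with efficiency, without any coverage bias.

The results are asymptotic in $K$. We have not tuned HCI for moderate budgets or tested it on data. The lower bound concerns one scalar threshold and does not cover guarantees that allow a linear bias. Dependent scores, and the width of intervals built from two thresholds, remain open.

## A Theoretical Analysis

Sections A.1 and A.2 construct the band and a potential function. Sections A.3 and A.4 use that potential for the lower and upper bounds. Sections A.5–A.7 prove the remaining statements.

### A.1 The Band for Proposition 4.3

**Regularity.** Taylor's formula gives
$$S(h)=\frac43h^3\int_0^1(1-y)^3\cosh(2hy)\,dy,\qquad\text{so}\qquad 3\le\frac{hS'(h)}{S(h)}\le3+2h\quad(h>0). \tag{4}$$
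Hence $S^{1/3}$ is an odd analytic bijection of $\mathbb R$ with positive derivative. It follows that $h(v)$ and $z(v)$ are odd and analytic, and that $h(v)/v$ is even and positive. Since $S(h)\ge ce^h$ for $h\ge1$, we also have
$$e^{|h(v)|}\le C(1+|v|^3). \tag{5}$$

**The value $\lambda(\rho)$.** The function $N$ increases on $[0,\infty)$ and is $O(\min(h,h^2))$. For $v>0$, $h(v)$ is strictly decreasing in $\lambda$ and is at most its value at $\rho=0$. By dominated convergence, $R$ is continuous on $(0,\infty)\times[0,\infty)$, is strictly decreasing in $\lambda$, and tends to $0$ as $\lambda\to\infty$.

As $\lambda\to0$, $R\to\infty$. For $\rho>0$ this follows from the first term in (1), and for $\rho=0$ from the scaling $R(\lambda,0)=\lambda^{-1/3}R(1,0)$. So $\lambda(\rho)$ exists, is unique and is continuous in $\rho$.

For $(\lambda,\rho)=(1,0)$ we have $v=(S(h)/2)^{1/3}$. Integration by parts gives $R(1,0)=2^{-2/3}\int_0^\infty N'(h)S(h)^{-1/3}dh$. Cubing gives the formula for $\kappa$.

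**Limits of the edges.** Since $L(h)h'$ is the derivative of $\log(\sinh h/h)$, integration by parts in (2) gives $z(\infty)=R=1$. By (5), $h/v\to0$. Thus $a$ and $b$ tend to $\pm1$ at $\pm\infty$.

**Monotonicity.** At zero, $a'=b'=\rho/\lambda+h'(0)^2/3>0$. Since $a(-v)=-b(v)$, it remains to treat $v>0$. Put $\nu=3-2\rho v^2/\mu\in(1,3]$. Differentiating (1) gives $vh'=\nu S/S'$, so (4) yields
$$\frac{\nu h}{3+2h}\le vh'\le h .$$
From (2), with $L=L(h)\in(0,1)$,
$$2v^2a'=3-\nu+(1+L)h-(1-L)vh',\qquad 2v^2b'=3-\nu+(1+L)vh'-(1-L)h .$$
The first expression is at least $2Lh>0$. The second is at least
$$3-\nu+(1+L)\frac{\nu h}{3+2h}-(1-L)h,$$
which is affine in $\nu$. At $\nu=0$ it is positive, because $(1-L)h=1-h(\coth h-1)<1$. At $\nu=3$ it equals $2h[(3+h)L-h]/(3+2h)$. This is positive too, because $(3+h)(h\cosh h-\sinh h)-h^2\sinh h$ vanishes at zero and has derivative
$$(h\cosh h-\sinh h)+h(\sinh h-he^{-h})>0 .$$
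Hence $b'>0$. ∎

### A.2 The Potential

Fix $\rho$ and $\lambda=\lambda(\rho)$. With $h=h(v)$ and $\theta=2v(x-z(v))$, define
$$P(x,v)=2\rho v+\frac\mu v\Big[\frac{\sinh h}h\,e^\theta-1\Big]. \tag{6}$$
The bracket vanishes at $v=0$, so $P$ is analytic on $\mathbb R^2$. We compute for $v\ne0$ and extend by continuity. Differentiating in $x$ gives
$$P_x=2\mu\frac{\sinh h}he^\theta>0,\qquad \tfrac12P_x-vP+\rho v^2=\lambda . \tag{7}$$
By (2), the logarithmic $v$-derivative of $(\mu/v)(\sinh h/h)e^\theta$ is
$$\frac{\mu'}\mu-\frac1v+Lh'+\frac\theta v-2vz'=\frac{\theta-h\coth h}v .$$
Therefore
$$P_v=\frac\mu{v^2}\Big[1-e^\theta\Big(\cosh h-\theta\,\frac{\sinh h}h\Big)\Big]. \tag{8}$$

The edges $x=a(v)$ and $x=b(v)$ correspond to $\theta=-h$ and $\theta=h$. The expression in parentheses in (8) is the chord of the convex function $e^{-\theta}$ between these points. So $P_v=0$ on both edges and $P_v\le0$ between them. Integrating (8) and using (1),
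$$\int_{a(v)}^{b(v)}P_v\,dx=\frac\mu{2v^3}\Big(2h-\frac{2\sinh^2h}h\Big)=-2 .$$

Choose a smooth function $\bar V$ with $\bar V_x=P$ and $\bar V_v(a(v),v)=1$. This is possible by adding a function of $v$ to $\int_0^xP$. Then
$$\bar V_v(a(v),v)=1,\qquad\bar V_v(b(v),v)=-1,\qquad|\bar V_v|\le1\ \text{ for }a(v)\le x\le b(v). \tag{9}$$

On the edges, the bracket in (6) equals $(e^y-1)/y-1$ with $y=\pm2h$, and this has the sign of $y$. Hence
$$P(a(v),v)<2\rho v<P(b(v),v). \tag{10}$$
At $v=0$ the two outer values are $\mp\lambda h'(0)$, so the inequalities are strict there too.

**Lemma A.1.** *For $|x|<1$ and $v\in\mathbb R$, let $p$ be the projection of $v$ onto $[v_-(x),v_+(x)]$, and put $V(x,v)=\bar V(x,p)+|v-p|$. Then $V$ is 1-Lipschitz in $v$ and $C^2$ in $x$, with $V_x=P(x,p)$ and $V_{xx}=P_x(x,p)$. Moreover,*
$$\tfrac12V_{xx}-vV_x+\rho v^2\ge\lambda . \tag{11}$$

*Proof.* The Lipschitz property follows from (9). If $v>v_+(x)$, then $p=v_+(x)$ and $(x,p)$ lies on the left edge, where $\bar V_v=1$ and $P_v=0$. The chain rule gives
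$$V_x=P+(\bar V_v-1)v_+'=P(x,p),\qquad V_{xx}=P_x+P_vv_+'=P_x(x,p).$$
The case $v<v_-(x)$ is symmetric. These formulas are continuous across the edges, so $V$ is $C^2$ in $x$.

By (7), the left side of (11) minus $\lambda$ equals
$$\rho(v-p)^2+(p-v)\big(P(x,p)-2\rho p\big).$$
This is nonnegative by (10). ∎

### A.3 Lower Bound for Theorem 4.4

Write $J_t=|q_{t+1}-q_t|+(2\rho/K)\,\mathrm{ex}(q_t)$, so that $\mathsf M_T+\rho\mathsf E_T=\frac{fK^3}{\sigma^4T}\sum_{t\le T}\mathbb EJ_t$.

For any scale $k$, put
$$x_t=\frac{D_{t-1}}k,\qquad\tau=\frac{\sigma^2}{k^2},\qquad w_t=\frac k{\sigma^2}\big(F(q_t)-1+\alpha\big),\qquad y_t=\frac{2fk^2}{\sigma^4}\,\mathrm{ex}(q_t).$$
The increment $\Delta x=x_{t+1}-x_t$ satisfies $|\Delta x|\le1/k$, and
$$\mathbb E[\Delta x\mid\mathcal F_{t-1}]=-\tau w_t,\qquad\mathbb E[(\Delta x)^2\mid\mathcal F_{t-1}]=\tau\Big(1-\frac{(1-2\alpha)w_t}k\Big)\le\frac\tau{\sigma^2}. \tag{12}$$

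Theorem 4.4 follows from the next lemma with $t_1=1$ and $t_2=T+1$.

**Lemma A.2.** *Fix $\varepsilon\in(0,1)$. For all large $K$, if $|D_t|\le K$ almost surely for $t_1-1\le t<t_2$, then*
$$\sum_{t=t_1}^{t_2-1}\mathbb EJ_t\ge\frac{\lambda\sigma^4}{(1+\varepsilon)^4fK^3}\,(t_2-t_1)-\frac CK .$$
*The required size of $K$ and the constant $C$ depend only on $\alpha,F,\rho,\varepsilon$.*

*Proof.* Take $k=(1+\varepsilon)K$. Then $x_t$ lies in the compact set $X=\{|x|\le1/(1+\varepsilon)\}$ for $t_1\le t\le t_2$. By Lemma A.1, $V_x$ and $V_{xx}$ are bounded on $X\times\mathbb R$, and $V_{xx}$ is uniformly continuous in $x$, uniformly in $v$.

Let $U_*>\max_X|v_\pm|$ be a constant chosen below, and let $\bar w_t$ be $w_t$ clipped to $[-U_*,U_*]$. On $X$, the functions $V(\cdot,\bar w_t)$ and $V(\cdot,w_t)$ differ by a constant. Taylor's formula and (12) give
$$\frac1\tau\,\mathbb E\big[V(x_{t+1},\bar w_t)-V(x_t,\bar w_t)\mid\mathcal F_{t-1}\big]+\rho y_t=-w_tV_x+\frac12\Big(1-\frac{(1-2\alpha)w_t}k\Big)V_{xx}+\rho y_t+o(1). \tag{13}$$
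The derivatives are evaluated at $(x_t,w_t)$, and the $o(1)$ is uniform as $K\to\infty$. We claim that (13) is at least $\lambda-o(1)$.

*Case $|w_t|>U_*$.* The term containing $V_{xx}$ is bounded by (12), independently of $U_*$. If $\rho=0$, then (10) and compactness give $-w_tV_x\ge c|w_t|$. If $\rho>0$, we use $y_t\ge cw_t^2$. This holds because $\mathrm{ex}(q)\sim(F(q)-1+\alpha)^2/(2f)$ near $q^\circ$, and $\mathrm{ex}$ is bounded away from zero elsewhere. In both cases a large enough $U_*$ proves the claim.

*Case $|w_t|\le U_*$.* Here $|q_t-q^\circ|=O(1/k)$, so $y_t=w_t^2+o(1)$. The claim follows from (11).

The map $q_t\mapsto\bar w_t$ is constant on each side of an $O(1/k)$-neighbourhood of $q^\circ$. It is therefore Lipschitz with constant $(1+o(1))fk/\sigma^2$. Since $V$ is 1-Lipschitz in its second argument,
$$V(x_{t+1},\bar w_{t+1})-V(x_{t+1},\bar w_t)\ge-(1+o(1))\frac{fk}{\sigma^2}|q_{t+1}-q_t| .$$
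Also $\tau\rho y_t\le(fk/\sigma^2)(2\rho/K)\,\mathrm{ex}(q_t)$. Combining these bounds with the claim,
$$\mathbb EV(x_{t+1},\bar w_{t+1})-\mathbb EV(x_t,\bar w_t)+(1+o(1))\frac{fk}{\sigma^2}\,\mathbb EJ_t\ge\tau(\lambda-o(1)).$$
Sum over $t$, and use the boundedness of $V$ on $X\times[-U_*,U_*]$. ∎

### A.4 Upper Bounds for Theorem 4.5

#### Arbitrary sequences

The middle term of (3) has absolute value at most $B\log^4K/k<B$. If $x_t\ge1+2\delta$, then $r(x_t)\ge2B$ and $q_t>B$, so $D$ decreases. If $x_t\le-1-2\delta$, then $q_t<0$, so $D$ increases. In the remaining case, $|D_t|\le(1+2\delta)k+1\le K$. Thus $|D|\le K$ is preserved from any starting value in $[-K,K]$. In particular, $|r(x_t)|\le4B$ and $|q_t|\le6B$.

In one round, the ramp changes by at most $2B/(\delta k)$ and the middle term by at most $2B\log^4K/k$. Up to time $T+1$, the anchor $\hat q_t$ changes at most $T/n$ times, each time by at most $B$. This proves the movement bound.

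By convexity, the regret is at most $\sum_t(D_t-D_{t-1})(u_t-q_t)$. We treat the three terms of (3) in turn. Summation by parts gives
$$\sum_{t\le T}(D_t-D_{t-1})(u_t-\hat q_t)\le K\Big(B+\sum_{t<T}|u_{t+1}-u_t|+\frac{BT}n\Big),$$
and $K/n\le1/K$. The middle term contributes at most $BT\log^4K/k$.

For the ramp, put $\Omega(D)=\int_0^Dr(y/k)\,dy\ge0$. Its derivative is $2B/(\delta k)$-Lipschitz, so
$$-(D_t-D_{t-1})\,r(x_t)\le\Omega(D_{t-1})-\Omega(D_t)+\frac B{\delta k}.$$
Summing over $t$ completes the proof of (i). ∎

#### I.i.d. scores

Below, $K$ is large, and $\tilde O$ hides powers of $\log K$ and constants depending on $\alpha,\rho,B,F$. We use the notation of (12) with the scale $k$ of HCI.

Call an anchor *good* if $\sup|\hat F-F|\le K^{-11/10}$. The Dvoretzky–Kiefer–Wolfowitz inequality [16] states that $\mathbb P(\sup|\hat F-F|>y)\le2e^{-2ny^2}$. An anchor computed from $n$ scores therefore fails to be good with probability at most $2\exp(-2K^{1/5})$. For a good anchor, Assumption 4.2 gives
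$$\hat q=q^\circ+O(K^{-11/10}),\qquad\hat g=1/f+O(K^{-1/10}). \tag{14}$$

Call round $t$ *regular* if its anchor is good and $|x_t|\le1+\delta$. This event belongs to $\mathcal F_{t-1}$. On a regular round the ramp vanishes, so
$$q_t=q^\circ+\frac{\sigma^2v_t}{fk}+\tilde O(K^{-11/10}),\qquad w_t=v_t+\tilde O(K^{-1/10}),\qquad y_t=v_t^2+\tilde O(K^{-1/10}). \tag{15}$$

For use in Theorem 4.8, we allow HCI to start in any round $t_0$, with $|D_{t_0-1}|\le K$ and access to earlier scores. Call a round $t\ge t_0$ *admissible* if either $t\ge t_0+2n$, or $t_0>n$ and $|x_{t_0}|<1$.

**Lemma A.3.** *An admissible round is irregular with probability at most $K^{-10}$.*

*Proof.* The rounds from $\max(t_0,t-n)$ to $t$ use at most two anchors, each computed from $n$ scores. Consider the event that these anchors are good and $x_t>1+\delta$.

In any of these rounds with $x_i\ge1$, we have $v_i=U$ and $r(x_i)\ge0$. By (14),
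$$\mathbb P(\mathrm{err}_i=1\mid\mathcal F_{i-1})\le\alpha-d,\qquad d=\frac{\sigma^2U}{2k}.$$
Let $\xi_i=\mathrm{err}_i-\mathbb P(\mathrm{err}_i=1\mid\mathcal F_{i-1})$. Let $j\le\min(n,t-t_0)$ be maximal such that $x_i\ge1$ for all $t-j\le i\le t$.

If $j<n$, admissibility implies $x_{t-j-1}<1$. Then $j\ge1$ and $\sum_{i=t-j}^{t-1}\xi_i\ge\delta k-1+dj$. If $j=n$, the same sum is at least $dn-K$, and $dn/K\to\infty$. In both cases, for some $1\le j\le n$,
$$\sum_{i=t-j}^{t-1}\xi_i\ge\frac{\delta k+dj}2 .$$

The $\xi_i$ are martingale differences with conditional range one. For fixed $j$, the Azuma–Hoeffding inequality bounds the probability of this event by
$$\exp\Big(-\frac{(\delta k+dj)^2}{2j}\Big)\le\exp(-2\delta kd)=\exp(-\sigma^2\log^2K).$$
The case $x_t<-1-\delta$ is symmetric. A union bound over $j$, the two signs and the two anchors finishes the proof. ∎

**Lemma A.4.** *If all rounds in $[t_1,t_2]$ are admissible, then*
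$$\sum_{t=t_1}^{t_2-1}\mathbb EJ_t\le\Big(\lambda+O\Big(\frac1{\log K}\Big)\Big)\frac{\sigma^4}{fK^3}(t_2-t_1)+\tilde O(1/K).$$

*Proof.* **Step 1: the potential on the state space.** The state $(x_t,v_t)$ has $|x_t|\le2$. It lies in the band $\{|v|\le U,\ a(v)\le x\le b(v)\}$, or on one of the rays $\{v=U,\ x>b(U)\}$ and $\{v=-U,\ x<a(-U)\}$.

Let $W=\bar V$ off the two rays. On each ray, let $W$ be the second-order Taylor polynomial in $x$ of $\bar V$ at the endpoint of the ray. There $W_{xx}$ is a positive constant by (7), so $-vW_x$ decreases as we move outwards. Hence, at every state,
$$\tfrac12W_{xx}-vW_x+\rho v^2\le\lambda . \tag{16}$$

If $|v|\le U$ and $x$ is within $1/k$ of $[a(v),b(v)]$, then $|\theta|\le|h|+2$. On this set $P$, $P_x$, $P_{xx}$ and $P_v$ are all $\tilde O(1)$. For $|v|\ge1$ this follows from (5)–(8), and for $|v|\le1$ from compactness. Along the right edge, $\frac d{dv}\bar V(b(v),v)=Pb'-1$, and $b$ has total variation $2$. Thus $W$, $W_x$ and $W_{xx}$ are $\tilde O(1)$ at every state. Within $1/k$ of a state, $W_{xx}$ is $\tilde O(1)$-Lipschitz in $x$.

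**Step 2: changing $v$.** Write $(x,v)$ and $(x',v')$ for consecutive states, and suppose that $v'>v$. Then $x\le b(v)$ and $b(v')\le x'$. So every $u\in[v,v']$ satisfies $b(u)\le x'\le b(u)+1/k$. By (9) and the bound on $P_v$, we get $\bar V_v(x',u)=-1+\tilde O(1/K)$.

We have $W(x',v)=\bar V(x',v)$. Also $W(x',v')=\bar V(x',v')+\tilde O(k^{-3})$, where the error is present only if $v'=U$. Therefore
$$W(x',v')-W(x',v)\le-\big(1-\tilde O(1/K)\big)|v'-v|+\tilde O(k^{-3}). \tag{17}$$
The case $v'<v$ is symmetric, and (17) is trivial when $v'=v$.

**Step 3: changing $x$.** On a regular round, Taylor's formula with (12), (15) and (16) gives
$$\mathbb E\big[W(x_{t+1},v_t)-W(x_t,v_t)\mid\mathcal F_{t-1}\big]+\tau\rho v_t^2\le\tau\big(\lambda+\tilde O(K^{-1/10})\big). \tag{18}$$
On an irregular round, the left side is $\tilde O(1)$. Add (17) and (18), take expectations, apply Lemma A.3 and sum. The terms in $W$ telescope, leaving
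$$\sum_{t=t_1}^{t_2-1}\mathbb E\big[|v_{t+1}-v_t|+\tau\rho v_t^2\big]\le\tau\big(\lambda+\tilde O(K^{-1/10})\big)(t_2-t_1)+\tilde O(1). \tag{19}$$

**Step 4: returning to thresholds.** If rounds $t$ and $t+1$ are both regular, (14) and (15) give
$$J_t\le\big(1+O(K^{-1/10})\big)\frac{\sigma^2}{fk}\big(|v_{t+1}-v_t|+\tau\rho v_t^2\big)+\tilde O(K^{-31/10})+\tilde O(K^{-11/10})\,\mathbf 1\{t+1\text{ starts a block}\}.$$
Otherwise $J_t=O(1)$, and this case has probability at most $2K^{-10}$. There are at most $1+(t_2-t_1)/n$ block changes, and $K^{-11/10}/n\le K^{-7/2}$. Now apply (19) and $k^{-3}=(1+O(\delta))K^{-3}$. ∎

For Theorem 4.5(ii), take $t_0=1$, $t_1=2n+1$ and $t_2=T+1$. The first $2n$ rounds contribute an amount that does not depend on $T$. ∎

### A.5 The Frontier for Corollary 4.6

Let $H=h^2/\sinh^2h$. Direct differentiation gives $N'=hS'/\sinh^2h$, so $N'S/S'=1-H$. From (1), $\partial_\lambda h=-S/(\mu S')$ and $\partial_\rho h=v^2\partial_\lambda h$. Since $1-H=O(\min(1,h^2))$, we may differentiate $R$ under the integral for $\rho>0$:
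$$R_\lambda=-\frac{\pi\sqrt\rho}{4\lambda^{3/2}}-\int_0^\infty\frac{1-H}{2\mu v^2}\,dv<0,\qquad R_\rho=\frac\pi{4\sqrt{\rho\lambda}}-\int_0^\infty\frac{1-H}{2\mu}\,dv=\int_0^\infty\frac H{2\mu}\,dv .$$
Hence $\lambda'(\rho)=-R_\rho/R_\lambda$ exists.

Apply Theorem 4.4, with any weight $\rho'\ge0$, to HCI run with weight $\rho$. Subtracting the bound of Theorem 4.5(ii) gives
$$(\rho'-\rho)\,\mathsf E_T\ge\lambda(\rho')-\lambda(\rho)-o(1)$$
as $T\to\infty$ and then $K\to\infty$. Letting $\rho'$ approach $\rho$ from both sides shows that $\mathsf E_T\to\lambda'(\rho)$. Since $\mathsf M_T+\rho\mathsf E_T\to\lambda(\rho)$, the limit of $\mathsf M_T$ follows. The same inequality shows that $\lambda$ is concave on $(0,\infty)$.

By (1), $\lambda(\rho)\ge\rho\pi^2/4$. So the integral in (1) tends to zero as $\rho\to\infty$, and $\lambda(\rho)/\rho\to\pi^2/4$. By concavity, $\lambda'(\rho)\to\pi^2/4$.

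Finally, $H\le h/S$ implies $H/\mu\le\min(1/\lambda,\,h/(2v^3))$. By dominated convergence, both partial derivatives of $R$ extend continuously to $\rho=0$. Scaling gives $R_\lambda(\kappa,0)=-1/(3\kappa)$. Hence $\lambda'(0+)=\frac32\int_0^\infty H\,dv=e_0$. ∎

### A.6 Growing Budgets for Theorem 4.8

**Lower bound.** Put $t_j=\lceil(1+\varepsilon)^j\rceil$. For large $j$, apply Lemma A.2 with $\rho=0$ and $K=At_{j+1}^\beta$ to the rounds of $[t_j,t_{j+1})$ that are at most $T$. The errors $C/K$ are summable over $j$. On each such interval, $K\le(1+2\varepsilon)At^\beta$. Therefore
$$\mathrm{TV}_T\ge\frac{\kappa\sigma^4}{(1+2\varepsilon)^7fA^3}\sum_{t\le T}t^{-3\beta}-O(1).$$
The sum diverges for $\beta\le1/3$, and $\varepsilon$ is arbitrary. This proves (i).

**Upper bound.** We may assume $\beta\le2/5$, since reducing $\beta$ only strengthens the constraint. Choose $K_1$ large in terms of $\alpha,A,\beta$, and put $K_{j+1}=(1+4/\log K_j)K_j$. Let $t_j$ be the first round with $At^\beta\ge K_j$.

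Before $t_1$, output $B$ if $D_{t-1}>0$ and $-B$ otherwise. This keeps $|D_t|\le1$. At round $t_j$, restart HCI with budget $K_j$ and $\rho=0$, retaining $D$ and the past scores.

The scale $k_j=K_j/(1+3/\log K_j)$ exceeds $K_{j-1}$, where we set $K_0=1$. By induction, every restart has $|x_{t_j}|<1$, and $|D_t|\le K_j\le At^\beta$ on $[t_j,t_{j+1})$ for every score sequence. Moreover, $t_j\ge(K_j/A)^{5/2}>\lceil K_j^{12/5}\rceil$. So every round from $t_1$ on is admissible.

For large $j$, Lemma A.4 bounds the expected movement within the $j$th run by
$$(\kappa+o(1))\,\frac{\sigma^4}{fK_j^3}\times(\text{number of rounds})+\tilde O(1/K_j).$$
By (15) and Lemma A.3, the expected jump at a restart is also $\tilde O(1/K_j)$. Since $\log^2K_{j+1}-\log^2K_j\ge4$, we have $K_j\ge e^{\sqrt j}$, and these errors are summable. Finally, $K_j=(1-o(1))At^\beta$ throughout the $j$th run. Hence
$$\mathrm{TV}_T\le(\kappa+o(1))\,\frac{\sigma^4}{fA^3}\sum_{t\le T}t^{-3\beta}+O(1)$$
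when $\beta\le1/3$, and $\mathrm{TV}_T=O(1)$ when $\beta>1/3$. This proves (ii). ∎

### A.7 Dual Feedback for Proposition 5.1

On a miss we have $e_t>0$, so the threshold rises by at least $\eta(1-\alpha-\omega)$. If $q_t\ge3B$, then $e_t\le-2B$ and $|e_t^*|\le B$. The increment is then at most $\eta[-\alpha-(1-\omega)\tanh(2Bc)]<0$. Every increment is at most $3\eta$, so $q_t\le\max(q_1,3B+3\eta)$ for all $t$. The claim now follows from
$$\sum_{t\le T}|q_{t+1}-q_t|=2\sum_{t\le T}(q_{t+1}-q_t)_+-(q_{T+1}-q_1).\qquad∎$$
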